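# NEARLY MINIMAL BACKWARD ERROR FROM SHORT RECURRENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative solvers for $Ax=b$ are often stopped by a backward-error test. CG and MINRES need little storage, but both can miss the least backward error in the Krylov subspace by an arbitrarily large factor. We show that short recurrences can nearly attain this minimum, in exact arithmetic, at every iteration before termination. For positive-definite $A$, a weighted average of the CG iterates is within a factor $5/4$ of the minimum when only $A$ is perturbed, and $5/3$ when $b$ is perturbed too. For any symmetric $A$, four running sums of Lanczos vectors give the factor $\sqrt2$, and $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ sums give $1+\epsilon$. This order of storage is necessary for deterministic Krylov methods built from vector operations and one product with $A$ per iteration. When only $A$ is perturbed, the minimum itself is the MINRES residual norm divided by the SYMMLQ solution norm, up to a sharp factor $\pi/2$. For such perturbations we also obtain the factor 2 for unsymmetric $A$, over the subspace used by LSQR. No constant depends on the matrix or the iteration number.

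**Key words.** backward error, stopping rule, conjugate gradient method, minimum residual method, CG, MINRES, SYMMLQ, Krylov subspace method, short recurrence

## 1. Introduction

CG [9], MINRES, and SYMMLQ [13] solve a symmetric system $Ax=b$ by choosing points from the Krylov subspaces $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. Each needs one product with $A$ per iteration and a few vectors of storage. Suppose $A$ and $b$ are uncertain by amounts $\tau_A$ and $\tau_b$ in norm. A point $x$ solves some system within that uncertainty if and only if [17]

$$\xi(x)\equiv\frac{\|b-Ax\|}{\tau_A\|x\|+\tau_b}\le1. \tag{1.1}$$

When only $A$ is perturbed, the relevant quantity is $\eta(x)\equiv\|b-Ax\|/\|x\|$.

Fong and Saunders [6] asked which of CG and MINRES passes such a test first. For positive-definite systems they proved that the MINRES backward errors decrease monotonically, and they observed that MINRES often stops much earlier. Their comparison raises a further question. The earliest possible stop is determined by

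$$\xi_k^*\equiv\inf_{x\in\mathcal K_k}\xi(x),\qquad \eta_k^*\equiv\inf_{x\in\mathcal K_k}\eta(x).$$

Can a method as cheap as CG or MINRES follow these quantities on every problem?

Methods that minimize a backward error over $\mathcal K_k$ go back to GMBACK and MINPERT [10, 11]. Dereziński, Nakatsukasa, and Rebrova [5] developed the Lanczos-based method MINBERR and proved $\eta_k^*=O(\|A\|/k^2)$ for semidefinite $A$. The rate $O(\|A\|/k)$ for symmetric $A$ is proved in [4]. In these methods all coordinates of the minimizer can change with $k$, so forming it directly requires the whole Krylov basis or a second pass. Low-memory Lanczos methods such as [2] avoid this cost for a matrix function that is specified in advance. For least-squares problems, LSMB [8] uses short recurrences to minimize a bound on the backward error.

We answer the question affirmatively. Section 2 describes all Krylov iterates by one sequence of vectors in the plane. Section 3 uses it to determine $\xi_k^*$ and $\eta_k^*$ up to absolute constants. Section 4 gives short recurrences that come within an absolute constant of these values, or within $1+\epsilon$, and determines the order of storage needed in a vector-operation model. A method within a factor $c$ of $\xi_k^*$ stops no later than any method with iterates in $\mathcal K_k$ that uses the tolerances $\tau_A/c$ and $\tau_b/c$.

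### 1.1. Notation

Arithmetic is exact, $b\ne0$, $\tau_A>0$, and $\tau_b\ge0$. Except in section 4.3, $A$ is real and symmetric, possibly singular. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm, and abbreviate symmetric positive definite to spd. The signs of the Lanczos vectors are chosen so that

$$\beta_1v_1=b,\qquad Av_j=-\beta_jv_{j-1}+\alpha_jv_j-\beta_{j+1}v_{j+1}\qquad(v_0=0),$$

with $\beta_1,\dots,\beta_\ell>0$ and $\beta_{\ell+1}=0$. **Throughout, $1\le k<\ell$.** With $V=(v_1\ \cdots\ v_{k+1})$ we have $A(v_1\ \cdots\ v_k)=V\underline{T_k}$, and $T_j$ is the leading $j\times j$ block of $\underline{T_k}$.

The CG iterate $x_j^C\in\mathcal K_j$ has residual $r_j^C\perp\mathcal K_j$ and exists when $T_j$ is nonsingular; $x_0^C=0$. The MINRES iterate $x_k^M\in\mathcal K_k$ has the shortest residual $r_k^M$. The SYMMLQ iterate is $x_{k+1}^L=Vy$, where $y$ is the shortest solution of $\underline{T_k}^Ty=\beta_1e_1$.

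## 2. Krylov iterates in residual coordinates

### 2.1. A planar recurrence

Define $a_j=(u_j,w_j)^T\in\mathbb R^2$ by

$$a_0=\begin{pmatrix}0\\-1\end{pmatrix},\quad a_1=\begin{pmatrix}1/\beta_1\\0\end{pmatrix},\quad \beta_{j+1}a_{j+1}=\alpha_ja_j-\beta_ja_{j-1}. \tag{2.1}$$

Up to scaling, these are the values at zero of the classical polynomials of the first and second kind [1]. Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Induction gives

$$a_j^TJa_{j+1}=\frac1{\beta_{j+1}},\qquad u_{j+1}=\frac{\det T_j}{\beta_1\cdots\beta_{j+1}}. \tag{2.2}$$

Put $u=(u_1,\dots,u_{k+1})^T$ and $w=(w_1,\dots,w_{k+1})^T$. Let $D$ be the strictly upper triangular matrix of order $k+1$ with

$$D_{ij}=a_i^TJa_j=u_iw_j-w_iu_j\qquad(i<j).$$

With $G=\sum_{j=1}^{k+1}a_ja_j^T$, the definition and Lagrange's identity give

$$D-D^T=uw^T-wu^T,\qquad \|D\|_F^2=\det G>0. \tag{2.3}$$

**LEMMA 2.1.** *The following properties hold.*

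(a) *The pairs $(x,b-Ax)$ with $x\in\mathcal K_k$ are exactly the pairs $(VDs,Vs)$ with $u^Ts=1$.*

(b) *$\|r_k^M\|=1/\|u\|$ and $\|x_{k+1}^L\|=\|D\|_F/\|u\|$.*

(c) *If $0\le j\le k$ and $x_j^C$ exists, it corresponds to $s=e_{j+1}/u_{j+1}$.*

*Proof.* By (2.1) and (2.2),

$$u^T\underline{T_k}=0,\qquad w^T\underline{T_k}=-\beta_1e_1^T,\qquad D\underline{T_k}=-\begin{pmatrix}I\\0\end{pmatrix}. \tag{2.4}$$

In the last product, the entries above the diagonal vanish by the recurrence, the diagonal entries are $-\beta_{i+1}D_{i,i+1}=-1$, and the others vanish by triangularity.

(a) The point with Lanczos coordinates $y\in\mathbb R^k$ has residual $Vs$, where $s=\beta_1e_1-\underline{T_k}y$. Since $\underline{T_k}$ has rank $k$, these vectors $s$ fill the hyperplane $u^Ts=1$. Also $De_1=0$, so $Ds=(y^T,0)^T$.

(b) The shortest $s$ is $u/\|u\|^2$. The solutions of $\underline{T_k}^Ty=\beta_1e_1$ are $y=tu-w$, and the shortest has norm $\sqrt{\det G}/\|u\|$.

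(c) For this $s$ we have $VDs\in\mathcal K_j$ and $Vs\perp\mathcal K_j$. □

For a subspace $\mathcal S\subseteq\mathbb R^{k+1}$ containing $u$, let $P_{\mathcal S}$ be its orthogonal projector and put

$$\mathcal X(\mathcal S)=\{VDs:\ s\in\mathcal S,\ u^Ts=1\}\subseteq\mathcal K_k.$$

Vectors with $u^Ts\neq0$ are dense in $\mathcal S$. By homogeneity,

$$\sup_{x\in\mathcal X(\mathcal S)}\frac1{\xi(x)}
=\max_{0\ne s\in\mathcal S}\frac{\tau_A\|Ds\|+\tau_b|u^Ts|}{\|s\|}
=\max_{\|g\|=1}\|P_{\mathcal S}(\tau_AD^Tg+\tau_bu)\|. \tag{2.5}$$

In particular, if $R$ is $\underline{T_k}$ without its first row, then (2.4) gives

$$\eta_k^*=1/\|D\|=\sigma_{\min}(R). \tag{2.6}$$

Reductions to a singular value problem of this kind underlie [10, 5]. The additional structure that we exploit is (2.3): $D$ is nilpotent, yet it differs from its transpose by a matrix of rank two.

### 2.2. A closed polygon

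We normalize by setting

$$C=D/\|D\|_F,\qquad q_j=G^{-1/2}a_j,\qquad Q=(u\ \ w)G^{-1/2}.$$

The rows of $Q$ are the $q_j^T$, and

$$Q^TQ=I,\qquad C_{ij}=q_i^TJq_j\ \ (i<j),\qquad C-C^T=QJQ^T.$$

Divide $[0,2]$ into consecutive intervals $I_j$ of lengths $\|q_j\|^2$. On $I_j$ define

$$p(t)=(\cos\theta(t),\sin\theta(t))^T=q_j/\|q_j\|,\qquad \tilde p(t)=Jp(t).$$

Identify $e_j$ with the indicator function of $I_j$, normalized in $L^2[0,2]$. Then $Qc$ is the function $p(t)^Tc$. The operator

$$(\mathcal Cf)(\sigma)=\int_\sigma^2p(\sigma)^T\tilde p(t)f(t)\,dt=\int_\sigma^2\sin(\theta(t)-\theta(\sigma))f(t)\,dt$$

acts as $C$ on these step functions and vanishes on their orthogonal complement. This is the usual passage from a Jacobi matrix to a canonical system [16].

Finally, put

$$H(t)=\int_0^tpp^T,\qquad Z(t)=\int_0^te^{2i\theta},\qquad \Lambda=\int_0^2|Z|^2>0.$$

The eigenvalues of $H(t)$ are $(t\pm|Z(t)|)/2$. Since $H(2)=I$, we have $Z(0)=Z(2)=0$. Thus $Z$ traces a closed polygon of length 2.

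**LEMMA 2.2.** *The following properties hold.*

(a) $\|CQ\|_F^2=\frac23+\frac12\Lambda$.

(b) $\|C^TC\|_F^2=\frac13+\Lambda$.

(c) $\|C\|\ge2/\pi$.

(d) *$\|(C^T)^jQ\|\le e/j!$ for $j\ge1$.*

(e) *If $T_k$ is spd, then $u>0$ and $C\ge0$ entrywise, and $\Lambda>1/10$.*

*Proof.* Let $\delta=\det H=(t^2-|Z|^2)/4$. Then $\delta(2)=1$, $\delta'=\tilde p^TH\tilde p$, and $H^2=tH-\delta I$. Hence

$$\int_0^2\tilde p^TH^2\tilde p=\int_0^2(t\delta'-\delta)=2-2\int_0^2\delta=\tfrac23+\tfrac12\Lambda. \tag{2.7}$$

(a) Applying $\mathcal C$ to the two components of $p$ gives

$$\|CQ\|_F^2=\int_0^2\tilde p^T(I-H)^2\tilde p=2-2\delta(2)+\int_0^2\tilde p^TH^2\tilde p.$$

Now use (2.7).

(b) For $t<t'$, the kernel of $\mathcal C^*\mathcal C$ is $\tilde p(t)^TH(t)\tilde p(t')$. Also $\int_t^2\tilde p\tilde p^T=I-\operatorname{adj}H(t)$. Therefore

$$\|C^TC\|_F^2=2\int_0^2\tilde p^T(H^2-\delta H)\tilde p=\tfrac43+\Lambda-2\int_0^2\delta\delta'=\tfrac13+\Lambda.$$

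(c) Let $c=\pi/4$, $\psi(t)=\cos ct$, and $\phi(t)=\sin ct$. Both functions have unit norm in $L^2[0,2]$. Taking the imaginary part of $\int\psi e^{-i\theta}\,\mathcal C(\phi e^{i\theta})$ gives

$$\|C\|\ge\iint_{\sigma<t}\psi(\sigma)\phi(t)\sin^2(\theta(t)-\theta(\sigma))=\frac2\pi-\frac K2,$$

where

$$K=\operatorname{Re}\iint_{\sigma<t}\psi(\sigma)\phi(t)\overline{Z'(\sigma)}Z'(t).$$

Integrate by parts in both variables, using $Z(0)=Z(2)=0$:

$$K=-\frac12\int_0^2(\phi'\psi-\phi\psi')|Z|^2+\operatorname{Re}\iint_{\sigma<t}\psi'(\sigma)\phi'(t)\overline{Z(\sigma)}Z(t).$$

The first term is $-c\Lambda/2$. For $\sigma<t$ we have $|\psi'(\sigma)\phi'(t)|\le c^2\sin ct\cos ct\le c^2/2$. The second term is thus at most $\frac{c^2}4(\int|Z|)^2\le c^2\Lambda/2$. Since $c<1$, it follows that $K\le0$.

(d) For a unit vector $c\in\mathbb R^2$ and $z\in\mathbb C$, consider the finite sum $f_z=\sum_{j\ge0}z^j(C^T)^jQc$. As a function it satisfies $f_z=p^Tc+z\mathcal C^*f_z$. Hence $f_z=p^Ty$, where

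$$y(t)=c+zJ^T\int_0^tpf_z,\qquad y'=-z\tilde p\,p^Ty.$$

Because $p$ and $\tilde p$ are orthonormal,

$$(\|y\|^2)'\le2|z|\,|\tilde p^Ty|\,|p^Ty|\le|z|\,\|y\|^2.$$

Thus $\|f_z\|^2\le\int_0^2e^{|z|t}dt\le e^{2|z|}/|z|$. Cauchy's estimate on $|z|=j$ gives $\|(C^T)^jQc\|\le e^jj^{-j-1/2}\le e/j!$.

(e) By (2.2), all $u_j$ are positive and the slopes $w_j/u_j$ increase. Hence $C_{ij}>0$ for $i<j$, and $\theta$ can be chosen nondecreasing with total increase less than $\pi$.

The edges of the closed polygon $Z$ are then ordered by direction within one revolution, so the polygon is convex. (For $k=1$ it is a segment traversed twice.) The origin is a vertex. The intersection of the enclosed region with the disk $|z|\le\rho$ is therefore a convex subset of a half-disk, and its perimeter is at most $(\pi+2)\rho$. So the set $\{t:|Z(t)|\le\rho\}$ has measure at most $(\pi+2)\rho$ for every $\rho$. It follows that

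$$\Lambda\ge\int_0^2\Big(\frac t{\pi+2}\Big)^2dt=\frac8{3(\pi+2)^2}>\frac1{10}.\qquad\square$$

## 3. The least backward error

### 3.1. A formula involving all three solvers

The CG and MINRES residuals satisfy the well-known relation $\|r_k^M\|^{-2}=\sum_{j=0}^k\|r_j^C\|^{-2}$ [7]. Paige and Strakoš [15] relate minimum residuals to singular values through bounds that involve a ratio of singular values. For symmetric matrices we obtain a relation for backward errors with absolute constants.

**THEOREM 3.1.** *Let $A$ be symmetric and define $\omega_k=\|r_k^M\|/\|x_{k+1}^L\|$.*

(a) *We have*
$$\omega_k\le\eta_k^*\le\frac\pi2\,\omega_k,$$
*and neither constant can be improved uniformly in $A$, $b$, and $k$.*

(b) *If $x_1^C,\dots,x_k^C$ exist, then $\omega_k^{-2}=\sum_{j=1}^k\eta(x_j^C)^{-2}$.*

(c) *For all tolerances,*
$$\frac{\|r_k^M\|}{\tau_A\|x_{k+1}^L\|+\tau_b}\le\xi_k^*\le\sqrt{1+\frac{\pi^2}4}\;\frac{\|r_k^M\|}{\tau_A\|x_{k+1}^L\|+\tau_b}.$$

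*Proof.* Lemma 2.1 gives $\omega_k=1/\|D\|_F$ and $\eta(x_j^C)=1/\|De_{j+1}\|$. This proves (b). The inequalities in (a) follow from (2.6) and Lemma 2.2(c).

The lower bound in (a) is attained when $k=1$. For the upper bound, take a tridiagonal $A$ with $\alpha_j=0$ and $\beta_j=1$, let $b=e_1$, and let $k=2m$. Then $D_{ij}=\sin((j-i)\pi/2)$ for $i<j$. Apart from signs, permutations, and a zero row and column, $D$ is the direct sum of two $m\times m$ triangular matrices of ones. Consequently

$$\eta_k^*=2\sin\frac\pi{2k+2},\qquad\omega_k=\frac1{\sqrt{m(m+1)}}, \tag{3.1}$$

and the ratio tends to $\pi/2$.

For (c), equation (2.5) gives

$$(\tau_A^2\|D\|^2+\tau_b^2\|u\|^2)^{1/2}\le1/\xi_k^*\le\tau_A\|D\|_F+\tau_b\|u\|.$$

The left inequality comes from a leading singular vector $g$ with $u^TD^Tg\ge0$. By Lemma 2.2(c) and Cauchy–Schwarz, the right side is at most $\sqrt{1+\pi^2/4}$ times the left side. Now apply Lemma 2.1(b). □

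### 3.2. How close are CG and MINRES?

**COROLLARY 3.2.** *Let $A$ be symmetric.*

(a) *If $Ax^*=b$ and $x_k^M\ne0$, then*
$$\frac2\pi\,\frac{\|x_{k+1}^L\|}{\|x_k^M\|}\le\frac{\eta(x_k^M)}{\eta_k^*}\le\frac{\|x_{k+1}^L\|}{\|x_k^M\|}\le\frac{\|x^*\|}{\|x_k^M\|}.$$

(b) *If $x_1^C,\dots,x_k^C$ exist, then $\min_{1\le j\le k}\eta(x_j^C)\le\sqrt k\,\eta_k^*$.*

*Proof.* The vector $V^Tx^*$ solves $\underline{T_k}^Ty=\beta_1e_1$, so $\|x_{k+1}^L\|\le\|x^*\|$. The rest is Theorem 3.1. □

In the typical experiments of [6], $\|x_k^M\|$ approaches $\|x^*\|$ early. Part (a) shows that from then on no point of $\mathcal K_k$ can have a much smaller $\eta$.

Before that stage, both solvers can be far from optimal. Let $b=e_1$ and let $A$ be $\operatorname{tridiag}(-1,2,-1)$ of order $k+1$, modified so that $\alpha_1=\varepsilon^2$ and $\beta_2=\varepsilon>0$. Every leading principal minor is $\varepsilon^2$, so $A$ is spd. Here $a_{j+1}=(\varepsilon,j/\varepsilon)^T$ for $j\ge1$. As $\varepsilon\to0$,

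$$\eta_k^*\sim\varepsilon\Big(\sum_{j=1}^kj^2\Big)^{-1/2},\qquad\eta(x_j^C)\sim\frac\varepsilon j,\qquad\eta(x_j^M)\to\frac2{j(j+1)}.$$

For small $\varepsilon$, all of the first $k$ CG iterates miss $\eta_k^*$ by a factor greater than $\sqrt{k/3}$. The MINRES iterates miss it by an arbitrarily large factor. The example also shows that CG can stop before MINRES when $\tau_b=0$.

### 3.3. Convergence rates

The two rates in [5, 4] are the extreme cases of a single bound, governed by the number of negative eigenvalues.

**THEOREM 3.3.** *Let $A$ be symmetric with $n_-$ negative eigenvalues, and let $\Delta=\lambda_{\max}(A)-\lambda_{\min}(A)$. Then*

$$\eta_k^*\le2^{1/k}\,\frac{\pi\Delta}{4k}\,\min\Big\{1,\frac{(n_-+1)\pi}k\Big\}.$$

*Proof.* By (2.2), each $a_{j+1}$ lies counterclockwise from $a_j$ at an angle in $(0,\pi)$. The argument of $a_1$ is zero. Each time the argument passes an odd multiple of $\pi/2$, the sequence $\det T_j$ changes sign, with zeros ignored. By the Sturm sequence property and interlacing, this happens at most $n_-$ times. The total rotation is therefore less than $(n_-+1)\pi$.

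The map $G^{-1/2}$ preserves orientation and half-turns. So the angles $\phi_j\in(0,\pi)$ from $q_j$ to $q_{j+1}$ also have sum less than $(n_-+1)\pi$. Moreover,

$$\omega_k=\beta_{j+1}\,\|q_j\|\|q_{j+1}\|\,\sin\phi_j\qquad(1\le j\le k).$$

Take geometric means over $j$ and bound the three factors separately.

- The product $\beta_2\cdots\beta_{k+1}$ is the minimum of $\|f(A)v_1\|$ over monic $f$ of degree $k$. A Chebyshev polynomial bounds it by $2(\Delta/4)^k$.
- Since $\sum\|q_j\|\|q_{j+1}\|\le\sum\|q_j\|^2=2$, the second geometric mean is at most $2/k$.
- The third is at most $\min\{1,(n_-+1)\pi/k\}$.

Theorem 3.1(a) completes the proof. □

Together with (3.1), where $\|A\|<2$, this shows that the supremum of $\eta_k^*/\|A\|$ over symmetric systems is asymptotic to $\pi/(2k)$.

The dependence on $n_-$ also has the right order for $0\le n_-\le k/2$. Take $b=e_1$ and $A=\operatorname{tridiag}(-1,2\cos\phi,-1)$ of order $k+1$, with $\phi=(n_-+\frac12)\pi/(k+2)$. This matrix has $n_-$ negative eigenvalues and $\Delta<4$. Since $D_{ij}=\sin((j-i)\phi)/\sin\phi$ for $i<j$,

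$$\eta_k^*\ge\frac1{\|D\|_F}\ge\frac{\sin\phi}k\ge\frac{2n_-+1}{k(k+2)}.$$

## 4. Short recurrences

Table 4.1 gives two methods. The first adds one stored vector to CG. The second adds $2d+2$ stored vectors, the columns of $X$, to the Lanczos process. Neither needs further products with $A$ or any information about its spectrum.

**TABLE 4.1.** *Pseudocode. The matrix $E$ shifts a vector in $\mathbb R^{2d+2}$ down two places.*

| Averaged CG | Running sums of depth $d$ |
|---|---|
| Initialize CG | Initialize Lanczos; $c_0=-e_2$, $c_1=e_1/\beta_1$ |
| $z=0$, $\sigma=\tau_b/\lVert b\rVert^2$ | $X=v_1c_1^T$, $\Gamma=c_1c_1^T$ |
| For $k=1,2,\dots$ | For $k=1,2,\dots$ |
| Compute $x_k^C$, $r_k^C$ | Compute $\alpha_k$, $\beta_{k+1}$, $v_{k+1}$ |
| $\gamma_k=(\tau_A\lVert x_k^C\rVert+\tau_b)/\lVert r_k^C\rVert^2$ | $c_{k+1}=(\alpha_kc_k-\beta_kc_{k-1}+Ec_k)/\beta_{k+1}$ |
| $z\leftarrow z+\gamma_kx_k^C$, $\sigma\leftarrow\sigma+\gamma_k$ | $X\leftarrow X+v_{k+1}c_{k+1}^T$, $\Gamma\leftarrow\Gamma+c_{k+1}c_{k+1}^T$ |
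| Iterate: $\bar x_k=z/\sigma$ | Iterate: (4.2) |

Multiplying both tolerances by the same number does not change ratios of backward errors. In the next two proofs we therefore assume $\tau_A\|D\|_F=1$, so that $\tau_AD=C$, and we write $\hat u=\tau_bu$.

### 4.1. Positive-definite systems

It is known from residual smoothing that MINRES is the average of the CG iterates with weights $\|r_j^C\|^{-2}$ [18]. Multiplying those weights by the denominator of (1.1) gives

$$\bar x_k=\frac{\sum_{j=0}^k\gamma_jx_j^C}{\sum_{j=0}^k\gamma_j},\qquad\gamma_j=\frac{\tau_A\|x_j^C\|+\tau_b}{\|r_j^C\|^2}.$$

Its residual norm is $(\sum\gamma_j^2\|r_j^C\|^2)^{1/2}/\sum\gamma_j$, so the stopping test is cheap.

**THEOREM 4.1.** *If $A$ is spd, or more generally if $T_k$ is spd, then*

$$\xi(\bar x_k)\le\tfrac53\,\xi_k^*.$$

*If in addition $\tau_b=0$, then $\eta(\bar x_k)\le\frac54\,\eta_k^*$.*

*Proof.* Let $\nu_j=\|Ce_j\|$, so that $\|\nu\|=1$. By Lemma 2.1(c), the residual coordinates of $\bar x_k$ are a positive multiple of $s=\nu+\hat u$. Thus

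$$1/\xi(\bar x_k)=(\|Cs\|+\hat u^Ts)/\|s\|.$$

Let $M=C^TC$. Lemma 2.2(e) and Cauchy–Schwarz give $0\le M_{ij}\le\nu_i\nu_j$. With Lemma 2.2(b), this yields

$$\|C\nu\|^2=\sum_{i,j}\nu_i\nu_jM_{ij}\ge\|M\|_F^2>\frac{13}{30}. \tag{4.1}$$

If $\tau_b=0$, then $s=\nu$ and

$$\Big(\frac{\eta(\bar x_k)}{\eta_k^*}\Big)^2=\frac{\|M\|}{\|C\nu\|^2}\le\frac1{\|M\|_F}<\sqrt{\frac{30}{13}}<\frac{25}{16}.$$

In general, every vector $s'$ satisfies $\|Cs'\|+|\hat u^Ts'|\le\sum_js_j|s_j'|$. Hence $1/\xi_k^*\le\|s\|$ by (2.5). Nonnegativity and (4.1) give $\|Cs\|\ge\|C\nu\|>5/8$. Also $\hat u^Ts=\|s\|^2-\nu^Ts\ge\|s\|^2-\|s\|$. Therefore

$$\frac{\xi_k^*}{\xi(\bar x_k)}\ge1-\frac1{\|s\|}+\frac5{8\|s\|^2}\ge\frac35.\qquad\square$$

In particular, averaged CG with $\tau_b=0$ attains the $O(\|A\|/k^2)$ rate of MINBERR. On spd problems where MINBERR converges faster, averaged CG keeps pace to within 25%.

### 4.2. Indefinite systems

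Now let $A$ be any symmetric matrix. We restrict the residual coordinates to

$$\mathcal S_d=\operatorname{span}\{(D^T)^ju,\ (D^T)^jw:\ 0\le j<d\}.$$

To see that Table 4.1 supplies what is needed, put

$$Y=\big(u\ \ w\ \ D^Tu\ \ D^Tw\ \cdots\ (D^T)^du\ \ (D^T)^dw\big).$$

Since $D^T$ is lower triangular, the existing rows of $Y$ do not change when $k$ increases. Equation (2.1) and the identity $\underline{T_k}^TD^T=-(I\ \ 0)$ show that these rows are the $c_j^T$. Thus $X=VY$ and $\Gamma=Y^TY$.

Every $s\in\mathcal S_d$ has the form $Yf$, where the last two entries of $f$ are zero. By (2.3),

$$Ds=Y\hat Ef,\qquad \hat E=E+(e_1e_2^T-e_2e_1^T)\Gamma.$$

When $e_1^T\Gamma f\ne0$, the corresponding point and its backward error are

$$x=\frac{X\hat Ef}{e_1^T\Gamma f},\qquad
\xi(x)=\frac{(f^T\Gamma f)^{1/2}}{\tau_A(f^T\hat E^T\Gamma\hat Ef)^{1/2}+\tau_b|e_1^T\Gamma f|}. \tag{4.2}$$

Minimizing this ratio involves only matrices of order $2d+2$. By (2.5), it amounts to maximizing a quadratic on a sphere, which is an eigenvalue problem when $\tau_b=0$. If the optimal $f$ has $e_1^T\Gamma f=0$, adding a small multiple of $e_1$ comes arbitrarily close to the infimum. The stored quantities do not depend on the tolerances, so one run serves every rule (1.1).

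**THEOREM 4.2.** *For any symmetric $A$ and all tolerances, let $\xi_k^{(d)}=\inf\{\xi(x):x\in\mathcal X(\mathcal S_d)\}$.*

(a) $\xi_k^{(1)}<\sqrt2\,\xi_k^*$.

(b) *For $d\ge5$,*
$$\xi_k^{(d)}<(1+\epsilon_d^2)\,\xi_k^*,\qquad\text{where}\quad\epsilon_d=\frac{6(\pi/2)^d}{d!}.$$

*Proof.* Let $L=C^T$ and let $P_d$ be the orthogonal projector onto $\mathcal S_d$. Choose a unit vector $g$ that maximizes $\|Lg+\hat u\|$, and put $h=Lg+\hat u$. By (2.5),

$$1/\xi_k^*=\|h\|,\qquad1/\xi_k^{(d)}\ge\|P_dh\|. \tag{4.3}$$

(a) Here $P_1=QQ^T$ and $P_1\hat u=\hat u$. Lemma 2.2(a) gives

$$\|(I-P_1)h\|^2\le\|C(I-P_1)\|_F^2=1-\|CQ\|_F^2<\tfrac13.$$

By (2.5) and the same lemma,

$$(1/\xi_k^{(1)})^2\ge\|CQ\|^2\ge\tfrac12\|CQ\|_F^2>\tfrac13.$$

Combining these with (4.3) gives $\|h\|^2<2(1/\xi_k^{(1)})^2$.

(b) Stationarity gives $L^Th=\lambda g$ for some $\lambda$. As in the usual optimality conditions on a sphere, every unit vector $g'$ satisfies

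$$0\le\|h\|^2-\|Lg'+\hat u\|^2=(g'-g)^T(\lambda I-L^TL)(g'-g).$$

Multiples of the vectors $g'-g$ are dense, so $\lambda\ge\|L\|^2$. Lemma 2.2(c) then gives $\lambda\ge4/\pi^2$.

We now have $\hat u=(I-\lambda^{-1}LL^T)h$, and hence $\|\hat u\|\le\|h\|$. Substituting $L^T=L+QJQ^T$ gives

$$(I-\lambda^{-1}L^2)h=\hat u+\lambda^{-1}LQJQ^Th.$$

Since $L$ is nilpotent,

$$h=\sum_{i\ge0}\big(\lambda^{-i}L^{2i}\hat u+\lambda^{-i-1}L^{2i+1}QJQ^Th\big).$$

The vector $\hat u$ lies in the range of $Q$, so all terms containing $L^j$ with $j<d$ belong to $\mathcal S_d$. Lemma 2.2(d) bounds the remaining terms. For $d\ge5$,

$$\frac{\|(I-P_d)h\|}{\|h\|}\le e\sum_{j\ge d}\frac{(\pi/2)^{j+1}}{j!}\le\frac{e\pi/2}{1-\pi/12}\,\frac{(\pi/2)^d}{d!}<\epsilon_d<\frac12.$$

By (4.3), $\xi_k^{(d)}/\xi_k^*<(1-\epsilon_d^2)^{-1/2}\le1+\epsilon_d^2$. □

For example, 16 running sums ($d=7$) come within 0.1% of the least backward error on every symmetric problem, however many iterations are taken. With 22 sums the relative excess is below $3\times10^{-8}$.

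### 4.3. Unsymmetric systems

In this subsection $A$ is any real matrix, possibly rectangular, and

$$\eta_k^*=\inf\{\eta(x):x\in\mathcal K_k(A^TA,A^Tb)\}.$$

This is the subspace used by LSQR [14] and MINBERR-NE [5]. We assume that $k$ steps of Golub–Kahan bidiagonalization from $b$ produce a $(k+1)\times k$ bidiagonal matrix whose $2k$ entries are nonzero.

Let $x_0=0,x_1,\dots,x_k$ be the iterates of Craig's method [3, 14], with residuals $r_j$. Its steps $x_j-x_{j-1}$ form an orthogonal basis of the subspace, and its residuals are nonzero and mutually orthogonal. Define

$$\chi_j=\|x_j\|^2,\qquad\rho_j=\|r_j\|^2,\qquad\Sigma_j=\sum_{i=1}^j\frac{\chi_i^2}{\rho_i},\qquad
\hat x_j=\frac{\sum_{i=1}^j(\chi_i/\rho_i)x_i}{\sum_{i=1}^j\chi_i/\rho_i}.$$

The next result requires two extra vectors, one for the running average and one for a saved copy. The second half of its proof is a known form of the weighted Hardy inequality; see [12].

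**THEOREM 4.3.** *Under these assumptions, if $j$ maximizes $\Sigma_j/\chi_j$ over $1\le j\le k$, then $\eta(\hat x_j)\le2\eta_k^*$.*

*Proof.* Denote the maximum by $\kappa$. The $\chi_i$ increase, and $x_i^Tx_l=\min(\chi_i,\chi_l)$. The numerator of $\hat x_j$ has inner product $\Sigma_j$ with $x_j$, so its norm is at least $\Sigma_j/\sqrt{\chi_j}$. The same combination of residuals has norm $\sqrt{\Sigma_j}$. Hence $\eta(\hat x_j)^2\le1/\kappa$.

Fix $i\ge1$. The function $\psi(t)=\min(t,\chi_i)t^{-3/2}$ is decreasing. Summation by parts with $\Sigma_l\le\kappa\chi_l$ gives

$$\begin{aligned}
\sum_{l=1}^k\min(\chi_i,\chi_l)\frac{\sqrt{\chi_l}}{\rho_l}
&=\sum_{l=1}^k\psi(\chi_l)(\Sigma_l-\Sigma_{l-1})\\
&\le\kappa\sum_{l=1}^k\psi(\chi_l)(\chi_l-\chi_{l-1})
\le\kappa\int_0^\infty\psi=4\kappa\sqrt{\chi_i}.
\end{aligned}$$

So the symmetric nonnegative matrix $M_{il}=\min(\chi_i,\chi_l)/\sqrt{\rho_i\rho_l}$ satisfies $My\le4\kappa y$ for the positive vector $y_l=\sqrt{\chi_l/\rho_l}$. Therefore $\|M\|\le4\kappa$.

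Every point of the subspace can be written $x=\sum_{l=0}^kt_lx_l$ with $\sum t_l=1$. It satisfies

$$\|x\|^2\le4\kappa\sum_{l=1}^kt_l^2\rho_l\le4\kappa\|b-Ax\|^2.$$

Thus $(\eta_k^*)^2\ge1/(4\kappa)$. □

### 4.4. How many vectors are necessary?

We return to symmetric $A$. An *$m$-vector method* stores $m$ vectors, initially $b$ and zeros. It may take inner products of stored vectors. It may overwrite a stored vector by a linear combination of them, or by $A$ times one of them. Scalar storage and deterministic scalar computation are unrestricted. Its $k$th iterate is a combination of the stored vectors after at most $k$ products with $A$, and must lie in $\mathcal K_k$. CG, MINRES, and both methods of Table 4.1 have this form.

**THEOREM 4.4.** *For every $m$-vector method there is an spd system on which, at iteration $k=2m+1<\ell$,*

$$\eta(x_k)\ge\big(1+(8m+8)^{-10(m+1)}\big)\,\eta_k^*.$$

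*Proof.* Let $b=e_1$. For $t>0$, let $A_t$ be the symmetric tridiagonal matrix of order $k+1$ with diagonal $(2,\dots,2,1+t^2)$ and off-diagonal $(-1,\dots,-1,-t)$. It is spd because its last pivot is $1+t^2/(k+1)$. We identify $\mathcal K_k$ with $\mathbb R^k$.

*Step 1: the output lies in a fixed subspace.* The first $k-1$ products involve only the first $k-1$ columns of $A_t$. Everything before the $k$th product is therefore independent of $t$. If that product is omitted, or is applied to a vector with zero $k$th entry, the output is independent of $t$ too. Otherwise the product has a nonzero last entry, unlike every earlier vector, and cannot contribute to an output in $\mathcal K_k$. In both cases $x_k$ lies in a subspace $\mathcal Y\subset\mathbb R^k$ of dimension at most $m$ that does not depend on $t$.

*Step 2: the optimal directions.* Let $B$ consist of rows $2,\dots,k$ of $T_k$. Put $N=B^TB$ and $N_t=N+t^2e_ke_k^T$. Then $\|N\|\le16$. Dropping the first residual entry, and using (2.6), gives

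$$\eta(x)^2\ge\frac{x^TN_tx}{x^Tx},\qquad(\eta_k^*)^2=\lambda_{\min}(N_t). \tag{4.4}$$

The first $k-1$ columns of $B$ form $-(I-U)^2$, where $U$ is the upper shift and $\|(I-U)^{-1}\|<k$. Hence the leading block of $N$ of order $k-1$ has smallest eigenvalue greater than $k^{-4}$. By interlacing, the second smallest eigenvalue of $N_t$ exceeds $k^{-4}$ for all $t\ge0$.

As $t$ runs from $0$ to $\infty$, $\lambda_{\min}(N_t)$ moves continuously from zero to the smallest eigenvalue of that block. Put $h=1/(k^4(k+1))$. We can choose $t_0,\dots,t_m>0$ such that

$$\lambda_i\equiv\lambda_{\min}(N_{t_i})=(i+1)h\le\tfrac12k^{-4}.$$

Each $\lambda_i$ is at distance at least $h$ from the spectrum of $N$. The corresponding eigenvectors are $z_i=(N-\lambda_iI)^{-1}e_k$, and $\|z_i\|\le1/h$.

*Step 3: these directions are quantitatively independent.* The matrix $N$ is pentadiagonal, with ones on its outermost diagonals. If $f$ is monic of degree $j\le m$, then entry $k-2j$ of $f(N)e_k$ equals 1. The orthonormal polynomials of degrees $j\le m$ for the norm $\|f(N)e_k\|$ thus have leading coefficients of modulus at most 1. Their zeros lie in $[0,16]$, so they are bounded there by $16^j$. By Cauchy–Schwarz,

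$$\max_{[0,16]}|f|\le2\cdot16^m\,\|f(N)e_k\|\qquad(\deg f\le m).$$

Since $\dim\mathcal Y\le m$, there is a combination $z=\sum_{i=0}^m\mu_iz_i$ orthogonal to $\mathcal Y$ with $\max|\mu_i|=1$. Let $f(\lambda)=\sum_i\mu_i\prod_{l\ne i}(\lambda-\lambda_l)$. Then $f(N)e_k=\prod_l(N-\lambda_lI)z$, and $|f(\lambda_i)|\ge h^m$ for some $i$. Therefore

$$\frac{h^m}{2\cdot16^{2m+1}}\le\|z\|\le\frac{m+1}h\max_i\sin\angle(z_i,\mathcal Y).$$

*Step 4: conclusion.* For some $i$, the number $\sigma=\sin\angle(z_i,\mathcal Y)$ satisfies

$$\sigma^2\ge\frac{h^{k+1}}{(k+1)^2\,256^k}\ge3\,(4k+4)^{-5(k+1)}.$$

Here we used $h\ge(k+1)^{-5}$ and $(k+1)^2\le4^k$. On $A_{t_i}$, (4.4) and the eigenvalue gap give

$$\eta(x_k)^2\ge\lambda_i+(k^{-4}-\lambda_i)\sigma^2\ge(1+\sigma^2)(\eta_k^*)^2.$$

Finally, $\sqrt{1+\sigma^2}\ge1+\sigma^2/3$ and $k+1=2m+2$. □

**COROLLARY 4.5.** *No $m$-vector method attains $\eta_k^*$ on all spd systems at all iterations. As $\epsilon\to0$, the least $m$ for which some $m$-vector method guarantees $\eta(x_k)\le(1+\epsilon)\eta_k^*$ for all $k<\ell$ is*

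$$\Theta\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big),$$

*both for the class of spd systems and for the class of all symmetric systems.*

*Proof.* Use Theorem 4.2(b) with $\tau_b=0$ and $m=2d+O(1)$, together with Theorem 4.4. □

## 5. Conclusions

Under a backward-error stopping rule, neither CG nor MINRES is always close to the best point of the Krylov subspace. A fixed number of extra vectors closes the gap to a small constant factor, independently of dimension, conditioning, and iteration count. On spd systems one extra vector is enough. Table 5.1 collects the guarantees.

**TABLE 5.1.** *Bounds on the ratio of the backward error to its infimum over the subspace, at iteration $k$ before termination.*

| Method | Matrix | Extra vectors | Measure | Ratio |
|---|---|---|---|---|
| MINRES | spd | 0 | $\eta$ | unbounded (§3.2) |
| Best CG iterate so far | spd | 1 | $\eta$ | $\sqrt k$, sharp in order (§3.2) |
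| Averaged CG, $\tau_b=0$ | spd | 1 | $\eta$ | $5/4$ (Thm 4.1) |
| Averaged CG | spd | 1 | $\xi$ | $5/3$ (Thm 4.1) |
| Running sums, $d=1$ | symmetric | 4 | $\xi$ | $\sqrt2$ (Thm 4.2) |
| Running sums, $d\ge5$ | symmetric | $2d+2$ | $\xi$ | $1+36(\pi/2)^{2d}/(d!)^2$ (Thm 4.2) |
| Averaged Craig, LSQR subspace | any | 2 | $\eta$ | $2$ (Thm 4.3) |

We do not claim that the constants $5/4$, $5/3$, $\sqrt2$, and $2$ are best possible. The proofs use exact orthogonality of the Krylov basis, and the behavior of these recurrences in floating-point arithmetic remains to be studied.
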